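# On the Mini-Batch Orders for Which Nesterov's Method Accelerates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the order in which mini-batches are visited affects Nesterov's method on finite sums of smooth, strongly convex functions with a common minimizer. For the usual step-size and momentum, we attach an explicit product of integers to every order, and bound the worst-case amplification of the error above and below by fixed powers of it. A single finite sum gives the lower bound for all orders at once. For every stationary ergodic sampling scheme, this determines the largest safe condition number up to an absolute constant. Exactly two schemes are safe at every condition number: using one function throughout, and strictly alternating between two. Alternation keeps Nesterov's classical rate however different the two functions are. For every periodic order with period three or more, by contrast, no constant step-size and momentum accelerate, even in dimension three.

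## 1. Introduction

Training a model on a data set split into $n$ mini-batches means minimizing

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is the loss on the $i$th mini-batch. Given an *order* $i_1,i_2,\ldots\in\{1,\dots,n\}$ and a starting point $x_{-1}=x_0$, the accelerated stochastic gradient (ASG) method, after Nesterov (1983), computes for $k\ge1$

$$y_k=x_{k-1}+\beta(x_{k-1}-x_{k-2}),\qquad x_k=y_k-\alpha\nabla f_{i_k}(y_k).\tag{2}$$

We assume that each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $Q=L/\mu>1$. The *usual parameters* and their associated rate are

$$\alpha=\frac1L,\qquad \beta=\frac{\sqrt Q-1}{\sqrt Q+1},\qquad \rho=1-\frac1{\sqrt Q}.\tag{3}$$

Let $x^\star$ minimize $f$, and let $f^\star=f(x^\star)$. We say that *interpolation* holds if $x^\star$ minimizes every $f_i$.

Assran & Rabbat (2020, Theorem 3) show that ASG with the usual parameters can diverge even under interpolation. They assume that $n\ge3$ and that no mini-batch is used twice in a row. One might take both hypotheses for conveniences of the proof. This paper asks what lies outside them: *for which orders does Nesterov's method work?*

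### 1.1 Previous Work with a Fixed Objective

For $n=1$, the usual parameters give (Nesterov, 2004)

$$f(x_k)-f^\star\le L\rho^k\|x_0-x^\star\|^2.\tag{4}$$

Pokutta & Stellato (2026) characterize the exact asymptotic rate. Lessard et al. (2016) certify rates using inequalities that link gradients at different times, and observe that the method is not robust to an objective that changes arbitrarily between steps. Goujaud et al. (2023) prove that no tuning of the heavy-ball method accelerates, since each tuning is either slow on a quadratic or admits a cycle on the roots of unity. Our proof of Theorem 4 follows their strategy.

### 1.2 Previous Work with Changing Mini-Batches

The closest result is Lemma 1 of Assran & Rabbat (2020). If stretches of $k_1,\dots,k_s$ steps with curvature $\mu$ are separated by single steps with curvature $L$, then the $k$-step transition matrix has spectral radius $\rho^k k_1\cdots k_s$. This is a lower bound for one family of orders. The construction fails once two steps of curvature $L$ are adjacent, because the product then vanishes.

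Under independent sampling, Kidambi et al. (2018) and Liu & Belkin (2020) give least-squares problems on which classical momentum does not improve on stochastic gradient descent (SGD). Positive results use growth conditions (Vaswani et al., 2019) or the variance reduction of larger batches (Woodworth & Srebro, 2021; Garg & Dereziński, 2026). For shuffled orders, Tran et al. (2022) apply momentum only once per epoch.

Dwell-time arguments for switched systems (Hespanha & Morse, 1999) give stability when switches are rare, and so do not cover an order that switches at every step. Two *coordinate blocks* are known to be a favorable case for acceleration (Chambolle & Pock, 2015), but there every step works on the same objective.

### 1.3 Contributions

We first treat arbitrary orders with the usual parameters. We extend the product $k_1\cdots k_s$ to every order, and prove that it controls the worst-case error from both sides (Theorems 1 and 2). The bounds hold path by path, so they also cover random and adaptively chosen orders. To our knowledge, no two-sided characterization of this kind was known.

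We then treat periodic orders with arbitrary constant parameters. Alternating between two functions retains (4) up to a factor $5/2$ (Theorem 3). For any longer period, no tuning improves on SGD by more than a factor depending only on the order (Theorem 4).

The two hypotheses of Assran and Rabbat therefore exclude a real exception. The order $1,2,1,2,\dots$ accelerates at every condition number, whereas $1,1,2,2,\dots$ can diverge whenever $Q\ge30$.

## 2. Preliminaries and Analysis Framework

Functions are defined on $\mathbb R^d$ or $\ell_2$, and we do not require second derivatives. In proofs we take $x^\star=0$ and $f_i(0)=0$. This section uses the usual parameters. Put $c=1-1/Q$ and $\theta=1/\rho$, and note that $(1+\beta)c=2\rho$ and $\beta c=\rho^2$.

We use Moreau's (1965) observation that a gradient step is a proximal step for another convex function. The function $h_i=(\frac L2\|\cdot\|^2-f_i)/(L-\mu)$ is convex and $1$-smooth. Hence $\phi_i=h_i^*-\frac12\|\cdot\|^2$ is closed, proper and convex, where $h_i^*$ is the conjugate of $h_i$. Since $y-\nabla f_i(y)/L=c\nabla h_i(y)$,

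$$x=y-\tfrac1L\nabla f_i(y)\quad\Longleftrightarrow\quad y-x/c\in\partial\phi_i(x/c).\tag{5}$$

Define the rescaled position $u_k$ by $x_k=c\rho^ku_k$, and the velocity by $v_k=u_k-u_{k-1}$. Then $y_k=\rho^k(u_{k-1}+v_{k-1})$, and (2) becomes

$$\rho^k(v_{k-1}-v_k)\in\partial\phi_{i_k}(\rho^ku_k).\tag{6}$$

The convention $x_{-1}=x_0$ becomes $v_0=u_0/\sqrt Q$.

Now assume interpolation. Then $0=\phi_i(0)=\min\phi_i$, so $\phi_i(sw)\le s\phi_i(w)$ for $0\le s\le1$. For $k\ge 1$ let

$$p_k=\rho^{-2k}\phi_{i_k}(\rho^ku_k)\ge0.$$

Applying the subgradient inequality for (6) at the points $\rho^ku_j$ and $0$ gives

$$p_k\le\theta^{k-j}p_j+\langle v_{k-1}-v_k,\,u_k-u_j\rangle\qquad\text{if }1\le j<k\text{ and }i_j=i_k,\tag{7}$$

$$p_k\le\langle v_{k-1}-v_k,\,u_k\rangle.\tag{8}$$

We use two energies,

$$H_k=\|v_k\|^2+2p_k,\qquad E_k=\|v_k\|^2+p_k+\theta p_{k-1}.$$

Any vectors satisfy $2\langle v-v',v'+D\rangle\le\|v\|^2+\|D\|^2-\|v'\|^2$, because the difference of the two sides is $\|v-v'-D\|^2$. Hence (7) and (8) imply

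$$H_k\le\|v_{k-1}\|^2+2\theta^{k-j}p_j+\|u_{k-1}-u_j\|^2\qquad\text{if }1\le j<k\text{ and }i_j=i_k,\tag{9}$$

$$H_k\le\|v_{k-1}\|^2+\|u_{k-1}\|^2.\tag{10}$$

The lag $k-j=2$ is special. There $u_k-u_j=v_k+v_{k-1}$, so the inner product in (7) equals $\|v_{k-1}\|^2-\|v_k\|^2$. Therefore

$$E_k\le\theta E_{k-1}\qquad\text{if }k\ge3\text{ and }i_k=i_{k-2}.\tag{11}$$

This inequality requires no relation between $f_{i_k}$ and $f_{i_{k-1}}$.

## 3. The Arbitrary-Order Setting

Define the *look-back* $\ell_k$ as the largest $\ell\in\{0,\dots,k-1\}$ such that the set $\{i_{k-\ell},\dots,i_{k-1}\}$ has at most two elements and does not contain $i_k$. Let

$$\Pi_k=\prod_{j=1}^k\max\{1,\ell_j\}.$$

A step contributes to $\Pi_k$ only if its mini-batch differs from both of the previous two. For the two-valued orders in Lemma 1 of Assran & Rabbat (2020), $\Pi_k=k_1\cdots k_s$.

### 3.1 Convergent Orders

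**Theorem 1.** *Suppose that interpolation holds and ASG uses the usual parameters. For every order and every $k$,*

$$\|x_k-x^\star\|\le3\sqrt Q\;\Pi_k^{2}\,\rho^{k/2}\,\|x_0-x^\star\|.$$

Theorem 1 is proved in Appendix A. The proof charges a factor $2\ell_j$ for each step with $\ell_j\ge2$, and nothing for the other steps.

### 3.2 An Impossibility Result

No order avoids paying a fixed power of $\Pi_k$. Moreover, the hard problem can be chosen before the order is.

**Theorem 2.** *For every $n\ge2$ and $0<\mu<L$, there are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\ell_2$ that satisfy interpolation, and a point $x_0\ne x^\star$, with the following property. For every order and every $k$, ASG with the usual parameters satisfies*

$$\|x_k-x^\star\|\ge\frac{1}{\sqrt{2nQ}}\;\Pi_k^{1/8}\,\rho^{k}\,\|x_0-x^\star\|.$$

*If this is required only for $k\le K$, the functions can be taken to be $C^\infty$ on $\mathbb R^d$ with $d<2n(K+1)$.*

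*Proof.* We split Nesterov's worst-case chain into its even and odd links, as in lower bounds for distributed optimization (Arjevani & Shamir, 2015), and then make each link one-sided. Write $x^1,x^2,\dots$ for the coordinates of $x\in\ell_2$ and $(s)_+=\max\{s,0\}$. For a *color* $\chi\in\{0,1\}$, let

$$F_\chi(x)=\frac\mu2\|x\|^2+\frac{L-\mu}{4}\sum_{j\ge1,\ j\equiv\chi\ (\mathrm{mod}\ 2)}(x^j-x^{j+1})_+^2 .$$

The pairs in the sum are disjoint, so $F_\chi$ is $L$-smooth and $\mu$-strongly convex. It is minimized at $0$.

**Lemma 1.** *Run ASG with the usual parameters from the first basis vector $e_1$, using $F_{\chi_k}$ at step $k$. If the maximal constant runs of $\chi_1,\dots,\chi_k$ have lengths $k_1,\dots,k_{s+1}$, then*

$$\|x_k\|\ge\frac{\rho^k}{\sqrt Q}\prod_{j=1}^s\frac{k_j+1}{2}.$$

Lemma 1 is proved in Appendix B.

Let $N$ be the power of two with $n\le N<2n$. Identify the $n$ indices with distinct elements of a vector space $V$ of size $N$ over $\mathbb F_2$. Each $a\in V$ gives index $i$ the color $a\cdot i$. On the direct sum of $N$ copies of $\ell_2$, define

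$$f_i(x)=\sum_{a\in V}F_{a\cdot i}\big(x^{(a)}\big).$$

Start each copy at $e_1$, so that $\|x_0\|=\sqrt N$. The copies evolve separately. Let $\Gamma_a$ be the product in Lemma 1 for copy $a$ at step $k$. Every factor of $\Gamma_a$ is at least $1$.

Fix $j\le k$ with $\ell_j\ge2$, and draw $a$ uniformly from $V$. As $i$ ranges over $\{i_{j-\ell_j},\dots,i_{j-1}\}$, the vector $i-i_j$ takes one or two distinct nonzero values. Such values are linearly independent over $\mathbb F_2$. So with probability at least $1/4$, all these indices have the color opposite to that of $i_j$.

On that event, a run of length at least $\ell_j$ ends at step $j-1$. It contributes a factor of at least $(\ell_j+1)/2\ge\sqrt{\ell_j}$. Different values of $j$ correspond to different runs, so

$$\mathbb E\log\Gamma_a\ge\tfrac18\log\Pi_k.$$

Some copy therefore has $\Gamma_a\ge\Pi_k^{1/8}$. This proves the bound with $N$ in place of $2n$.

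For a finite horizon $K$, keep the first $K+1$ coordinates of each copy and the pairs among them. The proof of Lemma 1 is unchanged for $k\le K$. Convolve each $f_i$ with a smooth probability density of small support, and subtract a linear function so that the gradient at $0$ vanishes. This preserves $\mu$ and $L$, and changes the gradients by an arbitrarily small uniform amount. There are finitely many orders of length $K$, so the slack in $N<2n$ absorbs the change in the iterates. ∎

The two theorems reduce a sampling scheme to one number, its *exponent*

$$\Lambda=\lim_{k\to\infty}\frac1k\log\Pi_k.$$

**Corollary 2.1.** *Let the order be a stationary ergodic process. Then $\Lambda$ exists almost surely and is a finite constant. With the usual parameters, the following hold almost surely.*

1. *If $\Lambda\sqrt Q\le1/8$, then on every interpolating problem, $\limsup_k\|x_k-x^\star\|^{1/k}\le e^{-1/(4\sqrt Q)}$.*
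2. *If $\Lambda(\sqrt Q-1)>8$, then on the problem of Theorem 2, $\|x_k-x^\star\|\to\infty$ exponentially fast.*
3. *$\Lambda=0$ if and only if the order is constant or strictly alternates between two indices.*

Corollary 2.1 is proved in Appendix C. Parts 1 and 2 hold for any order whose exponent exists. When $\Lambda>0$, they show that the largest safe condition number is of order $1+\Lambda^{-2}$, with constants independent of $n$ and of the scheme.

### 3.3 Examples

**Imperfect alternation.** Let $n=2$, and suppose that each step independently repeats the previous mini-batch with probability $\varepsilon$. Then

$$\Lambda=(1-\varepsilon)^2\sum_{\ell\ge2}\varepsilon^{\ell-1}\log\ell\sim\varepsilon\log2\qquad(\varepsilon\to0).$$

The rate of slips that alternation tolerates is therefore of order $1/\sqrt Q$.

**Data echoing.** Cycle through the mini-batches and repeat each one $\tau\ge2$ times, in the spirit of Choi et al. (2019). Then $\Lambda=\tau^{-1}\log\tau$ if $n=2$, and $\Lambda=\tau^{-1}\log(2\tau)$ if $n\ge3$. For large $Q$, on the order of $\sqrt Q\log Q$ repetitions are necessary for guaranteed convergence, and also sufficient for acceleration.

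**The order $1,1,2,2,\dots$** Lemma 1 gives growth by a factor $\frac32\rho^2$ every two steps. This factor exceeds $1$ for $Q\ge30$.

Quadratics with commuting Hessians cannot reveal this instability. Along a common eigenvector, $u_k=a_{i_k}(2u_{k-1}-u_{k-2})$ with $a_1,a_2\in[0,1]$. With $w=a_1a_2$, the four-step transition matrix has determinant $w^2$ and trace $w(16w-8a_1-8a_2+2)$. Since $2w\le a_1+a_2\le1+w$, the trace lies in

$$[8w^2-6w,\ 2w]\subseteq[-1-w^2,\ 1+w^2].$$

The spectral radius is thus at most $1$, and all such interpolating problems converge at rate $\rho$.

## 4. The Periodic Setting

### 4.1 Period Two

Under strict alternation $\Pi_k=1$, so Theorem 1 already gives acceleration. The next theorem adds a bound on function values and covers problems without interpolation.

**Theorem 3.** *Let $n=2$, and run ASG with the usual parameters in the order $1,2,1,2,\dots$. If interpolation holds, then*

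$$f(x_k)-f^\star\le\tfrac52L\rho^k\|x_0-x^\star\|^2.$$

*In general, let $\sigma=\frac12\sum_i\|\nabla f_i(x^\star)\|$ and $\delta=2\sigma/\sqrt{\mu L}$. Then the iterates converge to an orbit of period at most two, and*

$$\|x_k-x^\star\|\le8\sqrt Q\,\rho^{k/2}\big(\|x_0-x^\star\|+\delta\big)+\delta.$$

Theorem 3 is proved in Appendix D. For comparison, the bound of Assran & Rabbat (2020, Corollary 4.2) for SGD has rate $\frac{Q-1}{Q+1}$ and radius $\sigma/\mu$. With two alternating mini-batches, both the time constant and the radius improve on that bound by a factor of order $\sqrt Q$.

### 4.2 Period Three or More

One might hope to rescue other periodic orders with a smaller step-size or a different momentum, possibly negative. This is not possible.

**Theorem 4.** *Fix a periodic order with least period $P\ge3$. There is a constant $C$, depending only on the order, with the following property. For all $\mu,L$ with $Q>C$ and all $\alpha,\beta\in\mathbb R$, there are $C^\infty$, $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ on $\mathbb R^3$ that satisfy interpolation, and a starting point $x_{-1}=x_0$, such that*

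$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\ge1-\frac CQ.$$

*Proof.* Let $i^\circ$ be a least frequent index among those used. Let $S\subset\mathbb Z$ be the set of times at which it is used, extended periodically. Let $g_1,\dots,g_r$ be the gaps between consecutive elements of $S$ over one period.

Since $r\le P/2$, we have $\sum_j g_j^2\ge P^2/r\ge2P$. Equality would force all gaps to equal $2$. As $i^\circ$ is least frequent, only one other index could then occur, and the period would be $2$. Hence

$$\sum_{j=1}^r g_j^2>2P.\tag{12}$$

**Lemma 2.** *Suppose that (12) holds. There is an $\varepsilon>0$, depending only on $S$, such that the following holds whenever*

$$0<\alpha L<4,\qquad\mu\le\varepsilon L,\qquad|1-\beta|\le\varepsilon\alpha L.$$

*There is a $C^\infty$ function $F$ on $\mathbb R^2$ with $\nabla F(0)=0$ and Hessian eigenvalues in a compact subinterval of $(\mu,L)$. The recursion (2), using $F$ at times in $S$ and $\frac\mu2\|\cdot\|^2$ at other times, has a periodic solution $(\bar x_k)_{k\in\mathbb Z}$ with $\|\bar x_k\|\ge1/2$.*

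Lemma 2 is proved in Appendix E. We may decrease $\varepsilon$, so assume $\varepsilon\le1/8$. Set $C=4/\varepsilon$.

*Tunings that are slow on quadratics.* If every $f_i$ equals $\frac\lambda2\|\cdot\|^2$, the recursion has characteristic polynomial

$$\pi_\lambda(\xi)=\xi^2-(1+\beta)(1-\alpha\lambda)\xi+\beta(1-\alpha\lambda).$$

The case $\alpha=0$ is trivial. If $\alpha\ne0$, the initial state $(1,1)$ is not an eigenvector of the $2\times2$ companion matrix. It is therefore a cyclic vector, and $\limsup_k\|x_k\|^{1/k}$ is the largest modulus of a root. We are done unless, for every $\lambda\in[\mu,L]$, both roots have modulus less than $1-C/Q$. Assume this from now on.

Since $\alpha L=\pi_L(1)$, we get $0<\alpha L<4$, and so $\alpha\mu<\varepsilon$. The product of the roots of $\pi_\mu$ is less than $1$, which gives $\beta-1\le2\alpha\mu\le\varepsilon\alpha L$. If $\xi_1,\xi_2$ are those roots, then

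$$\frac{(1-\beta)(1-\alpha\mu)+2\alpha\mu}{\alpha\mu}=\frac{\pi_\mu'(1)}{\pi_\mu(1)}=\frac1{1-\xi_1}+\frac1{1-\xi_2}\le\frac{2Q}C.$$

Thus $1-\beta\le4\alpha L/C=\varepsilon\alpha L$, and Lemma 2 applies.

*Reaching the cycle from rest.* We use the third coordinate as a clock. Let $\zeta_k$ be the query points of (2) on the scalar function $\frac\lambda2\zeta^2$, started at $1$. Each $\zeta_k$ is a polynomial in $\lambda$ of degree exactly $k-1$. We can therefore fix $\lambda\in(\mu,L)$ for which all the $\zeta_k$ are distinct and nonzero.

Let $j_1<j_2$ be the first two positive elements of $S$. Since $\zeta_k\to0$, there is a $\kappa>0$ such that each of $\zeta_{j_1},\zeta_{j_2}$ is farther than $\kappa$ from $0$ and from all the other $\zeta_k$.

Let $\Omega$ be a smooth function on $\mathbb R^3$, supported in the unit ball and equal to $1$ near $0$. For $(w,\zeta)\in\mathbb R^2\times\mathbb R$, put $f_i=\frac\mu2\|w\|^2+\frac\lambda2\zeta^2$ for $i\ne i^\circ$, and

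$$f_{i^\circ}(w,\zeta)=F(w)+\frac\lambda2\zeta^2+\sum_{l=1}^2\langle d_l,w\rangle\,\Omega\!\left(\frac{(w,\ \zeta-R\zeta_{j_l})}{\kappa R}\right).$$

It remains to choose $d_1,d_2\in\mathbb R^2$ and $R>0$.

Consider the planar recursion of Lemma 2, started at rest at $0$, with $d_l$ added to the gradient at step $j_l$. Its iterate at step $j_2-1$ is $-\alpha\varpi d_1$. Here $\varpi$ is a polynomial in $\beta$ and $\alpha\mu$ that equals $j_2-j_1$ at $\beta=1$, $\alpha\mu=0$. Hence $\varpi\neq0$ if $\varepsilon$ was chosen small enough in terms of $S$.

Choose $d_1$ so that this iterate equals $\bar x_{j_2-1}$. Then choose $d_2$ so that the next iterate equals $\bar x_{j_2}$. The planar recursion follows the cycle from then on, and neither choice depends on $R$.

Now take $R$ large and $x_0=(0,0,R)$. The two added terms have Hessians of size $O(1/R)$ and vanish near the origin. So all the $f_i$ are $L$-smooth, $\mu$-strongly convex, and minimized at $0$. Along the trajectory just described, with third query coordinate $R\zeta_k$, the $l$th added term has gradient $(d_l,0)$ at step $j_l$ and zero gradient at every other step. This trajectory is therefore the one that ASG generates, and $\|x_k\|\ge1/2$ for all $k\ge j_2$. ∎

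Under interpolation, SGD with step-size $2/(\mu+L)$ contracts by $\frac{Q-1}{Q+1}$ in any order, so Theorem 4 is tight in $Q$. For a fixed periodic order, the best constant tuning of ASG has a worst-case time constant of order $\sqrt Q$ if the period is at most two, and of order $Q$ otherwise. The second case includes cyclic passes over any $n\ge3$ mini-batches.

## 5. Conclusions

The energy behind Nesterov's method can be propagated over one step or over two, and the product $\Pi_k$ measures the cost of an order that permits neither. Among stationary ergodic schemes, only constant and alternating orders are safe at every condition number. Among periodic orders, only these admit an accelerated constant tuning.

Three questions remain open. The powers $1/8$ and $2$ of $\Pi_k$ are unlikely to be sharp, although for $n=2$ our proofs determine each factor within a constant, between $(\ell_j+1)/2$ and $2\ell_j$. Like Nesterov's classical lower bound, Theorem 2 needs a dimension that grows with the horizon, and we do not know whether a fixed dimension suffices for all orders. Finally, Theorem 4 does not address whether retuning can rescue aperiodic orders such as random reshuffling.

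# Supplementary Material

## A. Proof of Theorem 1

**The first two steps.** Inequality (8) at $k=1$ reads $p_1\le\langle u_0+v_0-u_1,u_1\rangle$. It gives $\|u_1\|\le\|u_0+v_0\|$, and also

$$\|u_1\|^2+\|v_1\|^2+2p_1\le\|u_0\|^2+2\langle v_0,u_1\rangle.$$

Combining these with (10) at $k=1$ and $k=2$, we obtain, for any pair of starting points,

$$H_1\le\|u_0\|^2+\|v_0\|^2,\qquad E_2\le\max\{1,\theta/2\}\big(\|u_0\|^2+2\|v_0\|\,\|u_0+v_0\|\big).\tag{13}$$

Now let $x_{-1}=x_0$. Write $U=\|u_0\|=\|x_0\|/c$ and $q=1/\sqrt Q$, so that $v_0=qu_0$ and $\theta=\sum_{j\ge0}q^j$. Comparing power series gives $1+q^2\le\theta$ and $1+2q+2q^2\le\min\{\theta^2,2\theta\}$. Hence

$$H_1\le\theta U^2,\qquad\|u_1\|^2\le2\theta U^2,\qquad E_2\le\theta^2U^2.\tag{14}$$

**The induction.** Let $b_k$ be the length of the longest block of consecutive steps that ends at $k$ and uses at most two indices. Define

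$$G_k=U\theta^{k/2}\prod_{j\le k,\ \ell_j\ge2}2\ell_j.$$

We claim that, for all $k\ge1$:

- (I) $H_k\le2G_k^2$.
- (II) $E_k\le G_k^2$ whenever $k\ge2$ and $i_k\ne i_{k-1}$.
- (III) $\|u_k\|\le\sqrt2\,b_kG_k$.

The case $k=1$ follows from (14). Since $H_k\le2E_k$, the bound in (II) implies (I). Also, whenever $b_k=b_{k-1}+1$, claim (III) follows from (I) and the previous instance of (III). Let $k\ge2$ and $\ell=\ell_k$. By definition $b_{k-1}\ge\ell$, so the following four cases are exhaustive.

*Case $\ell=0$.* Here $i_k=i_{k-1}$ and $b_k=b_{k-1}+1$. Inequality (9) with $j=k-1$ gives $H_k\le\theta H_{k-1}\le2G_k^2$.

*Case $\ell=1$.* Either $k=2$, or $i_k=i_{k-2}\ne i_{k-1}$. If $k=2$, then (II) is (14). Otherwise (II) holds at $k-1$, and (11) carries it to $k$. In both cases $b_k=b_{k-1}+1$.

*Case $\ell\ge2$ and $b_{k-1}=\ell$.* Here $G_k^2=4\ell^2\theta G_{k-1}^2$. By (10), (I) and (III),

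$$E_k\le\|v_{k-1}\|^2+\theta p_{k-1}+\|u_{k-1}\|^2\le\theta(2+2\ell^2)G_{k-1}^2\le G_k^2.$$

Moreover $\|u_k\|\le\sqrt2\,\ell G_{k-1}+G_k\le2G_k$. This gives (III), because $b_k\ge2$.

*Case $\ell\ge2$ and $b_{k-1}>\ell$.* Put $j=k-\ell-1\ge1$. The steps $j,\dots,k-1$ use at most two indices, so the maximality of $\ell$ forces $i_j=i_k$. Consequently $i_{j+1}\ne i_j$ and $b_k=b_{k-1}+1$.

Claim (II) at $j+1$ gives $\theta p_j\le G_{j+1}^2$, and therefore $\theta^{k-j}p_j\le\theta G_{k-1}^2$. Claim (I) gives $\|u_{k-1}-u_j\|\le\sqrt2\,\ell G_{k-1}$. By (9),

$$E_k\le\|v_{k-1}\|^2+\theta p_{k-1}+2\theta^{k-j}p_j+\|u_{k-1}-u_j\|^2\le\theta(4+2\ell^2)G_{k-1}^2\le G_k^2.$$

This completes the induction.

**Summing the velocities.** We have $G_j\le\rho^{(k-j)/2}G_k$ for $j\le k$, and $1-\sqrt\rho\ge1/(2\sqrt Q)$. Hence

$$\|u_k\|\le U+\sum_{j=1}^k\|v_j\|\le\sqrt2\sum_{j=0}^kG_j\le\sqrt{8Q}\,G_k.$$

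Multiplying by $c\rho^k$, and using $2\ell\le\ell^2$ for $\ell\ge2$, proves Theorem 1. ∎

## B. Proof of Lemma 1

Let $A_\chi$ be the map that replaces both entries of a pair $(z^j,z^{j+1})$, with $j\equiv\chi\pmod2$, by their average whenever $z^j>z^{j+1}$. It leaves all other entries unchanged. Then $y-\nabla F_\chi(y)/L=cA_\chi(y)$. Since $A_\chi$ is positively homogeneous,

$$u_k=A_{\chi_k}(u_{k-1}+v_{k-1}).$$

Set $\chi_0=0$, and let $J_k$ be one plus the number of color changes in $\chi_0,\dots,\chi_k$. Thus $J_k\equiv\chi_k+1\pmod 2$ and $J_k\le k+1$. We show by induction that, with $J=J_k$:

1. $u_k^j=v_k^j=0$ for all $j>J$.
2. $v_k^J=w_k$ and $u_k^J=t_kw_k$, where $w_k>0$, $t_k\ge1$, and $t_k$ is at least the length of the current run of $\chi_1,\dots,\chi_k$.
3. If $J\ge2$, then $u_k^{J-1}\le u_k^J$ and $v_k^{J-1}\le v_k^J$.

At $k=0$ these hold with $w_0=1/(c\sqrt Q)$ and $t_0=\sqrt Q$.

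Suppose that $\chi_{k+1}=\chi_k$. Then coordinate $J$ is either unpaired or the second member of its pair. By property 3, that pair is not averaged, so its velocities are unchanged. The later coordinates stay at zero. All three properties persist, with $w_{k+1}=w_k$ and $t_{k+1}=t_k+1$.

Suppose instead that $\chi_{k+1}\ne\chi_k$. Then $(J,J+1)$ is a pair, and its entries in $u_k+v_k$ are $((t_k+1)w_k,\,0)$. Both are replaced by

$$w_{k+1}=\frac{t_k+1}{2}\,w_k.$$

The new velocities of this pair are $(w_{k+1}-t_kw_k,\ w_{k+1})$, and the later coordinates stay at zero. All three properties hold with $J_{k+1}=J+1$ and $t_{k+1}=1$.

Thus $w_k$ never decreases, and it is multiplied by at least $(k_j+1)/2$ when a run of length $k_j$ ends. The lemma follows from $\|x_k\|\ge c\rho^kw_k$. ∎

## C. Proof of Corollary 2.1

Extend the order to a stationary process indexed by $\mathbb Z$. Define $\tilde\ell_k$ like $\ell_k$, but without the restriction $\ell\le k-1$. By recurrence, $\tilde\ell_k$ is almost surely finite. For $k\ge1$ it equals $\ell_k$, except possibly at the first use of each index. The ergodic theorem for nonnegative functions therefore gives

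$$\Lambda=\mathbb E\log\max\{1,\tilde\ell_0\}.$$

The look-back windows belonging to any one index are disjoint, so $\sum_{j\le k}\ell_j\le nk$. Hence $\Lambda$ is finite.

Parts 1 and 2 follow from Theorems 1 and 2, together with

$$\frac1{\sqrt Q}\le\log\frac1\rho\le\frac1{\sqrt Q-1}.$$

For part 3, suppose that $\Lambda=0$. Then almost surely $i_k\in\{i_{k-1},i_{k-2}\}$ for all $k$, so a repetition can only be followed by another repetition. The events $\{i_k=i_{k-1}\}$ therefore increase with $k$. By stationarity they have equal probabilities, so they coincide almost surely. Either every step repeats and the order is constant, or no step repeats and $i_k=i_{k-2}$ for all $k$. The converse is immediate. ∎

## D. Proof of Theorem 3

**With interpolation.** By (11) and (14), $E_k\le\theta^kU^2$ for $k\ge2$, and $\|v_k\|\le\theta^{k/2}U$ for $k\ge1$. Summing the velocities gives

$$\|x_k\|\le\min\{k+1,\,2\sqrt Q\}\,\rho^{k/2}\|x_0\|.$$

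For $k\le1$, the claim now follows from $L$-smoothness.

For $k\ge2$, write $f_i=\frac\mu2\|\cdot\|^2+LcM_i$, where $M_i=\frac12\|\cdot\|^2-h_i$ is convex and vanishes at $0$. In particular, $M_i(x_k)\le cM_i(\rho^ku_k)$. The Fenchel–Young inequality gives

$$M_i(y)\le\phi_i(w)+\tfrac12\|y-w\|^2\qquad\text{for all }y,w.$$

Apply it at $y=\rho^ku_k$, taking $w=\rho^ku_k$ for $i=i_k$ and $w=\rho^ku_{k-1}$ for $i=i_{k-1}$. This yields

$$M_1(x_k)+M_2(x_k)\le c\rho^{2k}\big(p_k+\theta p_{k-1}+\tfrac12\|v_k\|^2\big)\le c\rho^kU^2.$$

Hence

$$f(x_k)\le\frac\mu2\|x_k\|^2+\frac{Lc^2}2\rho^kU^2\le\Big(2L+\frac L2\Big)\rho^k\|x_0\|^2.$$

**The limiting orbit.** The equivalence (5) does not require interpolation. Let $(w_1,w_2)$ minimize the closed, proper, strongly convex function

$$\phi_1(w_1)+\phi_2(w_2)+\frac{1+\rho^2}2\big(\|w_1\|^2+\|w_2\|^2\big)-2\rho\langle w_1,w_2\rangle.$$

Put $\bar x_i=cw_i$, $\bar y_1=2\rho w_2-\rho^2w_1$ and $\bar y_2=2\rho w_1-\rho^2w_2$. The optimality conditions read $\bar y_i-w_i\in\partial\phi_i(w_i)$. By (5), the points $\bar x_1,\bar x_2$ form a periodic orbit of (2), with query points $\bar y_1,\bar y_2$.

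To locate the orbit, let $e=\nabla f_1(0)/(Lc)=-\nabla f_2(0)/(Lc)$, so that $\|e\|=\sigma/(Lc)$. Applying (5) at $y=0$ gives $e\in\partial\phi_1(-e)$ and $-e\in\partial\phi_2(e)$. Write $w_1=s+a$ and $w_2=s-a$, and let $K=(1+\rho)^2\in(1,4)$. Adding the monotonicity inequalities for $\partial\phi_1$ and $\partial\phi_2$ gives

$$\frac{\|s\|^2}Q\le-\langle Ka+e,\,a+e\rangle\le\big(K\|a\|-\|e\|\big)\big(\|e\|-\|a\|\big).$$

The right side must be nonnegative, which forces $\|a\|\le\|e\|$. It is then at most $(4\|a\|-\|e\|)(\|e\|-\|a\|)\le\frac9{16}\|e\|^2$. Therefore

$$\|\bar x_i\|\le\big(1+\tfrac34\sqrt Q\big)\frac\sigma L\le\delta.$$

**Convergence to the orbit.** Extend the order periodically to $k=-1,0$. The differences $x_k-\bar x_{i_k}$ follow (2) for the functions

$$y\mapsto f_i(\bar y_i+y)-f_i(\bar y_i)-\langle\nabla f_i(\bar y_i),y\rangle,$$

which satisfy interpolation. Both starting differences have norm at most $D=\|x_0\|+\delta$. In the corresponding rescaled variables, $\|u_0\|\le D/c$ and $\|v_0\|\le2D/c$.

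By (13), $H_1\le5D^2/c^2$ and $E_2\le13\theta D^2/c^2$. Then (11) gives $\|v_k\|\le4\theta^{k/2}D/c$ for all $k\ge1$. Summing the velocities, we obtain $\|x_k-\bar x_{i_k}\|\le8\sqrt Q\rho^{k/2}D$, which proves Theorem 3. ∎

## E. Proof of Lemma 2

We first construct an orbit that rotates slowly about the origin, and then a convex function with the gradients it requires. Identify $\mathbb R^2$ with $\mathbb C$, and write $\mathrm i$ for the imaginary unit. All constants in $O(\cdot)$ depend only on $S$.

Let $\tau>0$ be sufficiently small in terms of $S$, and set $\varepsilon=\tau^3$. Choose a positive integer $N$ such that $t=2\pi/(NP)$ lies in $[\frac\tau2\sqrt{\alpha L},\ \tau\sqrt{\alpha L}]$. Then

$$t\le2\tau,\qquad\alpha\mu\le4\tau t^2,\qquad|1-\beta|\le4\tau t^2.\tag{15}$$

**The orbit.** Consider the forced linear system

$$y_k=(1+\beta)x_{k-1}-\beta x_{k-2},\qquad x_k=(1-\alpha\mu)y_k-\gamma_k.\tag{16}$$

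For $|\xi|=1$ it has the solution $y_k=\xi^k$, $\gamma_k=W(\xi)\xi^k$, where

$$W(\xi)=-\alpha\mu-\frac{(\xi-1)(\xi-\beta)}{(1+\beta)\xi-\beta}.$$

Let $z=e^{\mathrm it}$. We have $-(z-1)^2=z(t^2+O(t^4))$ and $z/(2z-1)=1-\mathrm it+O(t^2)$. Together with (15), these give

$$W(z)=(t^2-\alpha\mu)\big(1-\mathrm it+O(\tau t)\big).$$

For each $P$th root of unity $\omega\ne1$, we have $W(z\omega)=-(\omega-1)^2/(2\omega-1)+O(\tau)$, which is bounded away from zero.

Expand the indicator of $S$ in $P$th roots of unity as $\mathbf 1_S(k)=\nu+\sum_{\omega\ne1}s_\omega\omega^k$, where $\nu$ is the density of $S$. Choose the forcing

$$\gamma_k=\nu^{-1}W(z)\,z^k\,\mathbf 1_S(k).$$

By superposition, (16) has the $NP$-periodic solution

$$\bar y_k=z^k+\frac{W(z)}\nu\sum_{\omega\ne1}\frac{s_\omega(z\omega)^k}{W(z\omega)}=z^k+O(t^2),\qquad\bar x_k=z^k+O(t^2).$$

In particular $|\bar x_k|\ge1/2$. For $k\notin S$ we have $\gamma_k=0$, so these are steps on $\frac\mu2|\cdot|^2$. For $k\in S$, with $a=(t^2-\alpha\mu)/\nu>0$,

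$$\gamma_k/a=(1-\mathrm it)z^k+O(\tau t).\tag{17}$$

**A periodic profile.** We claim that there are a smooth $P$-periodic function $\psi$ and a number $\varsigma\in(0,1)$, depending only on $S$, such that

$$\psi'(k)=-1\quad(k\in S),\qquad\psi''\ge-\varsigma.$$

This is the only place where (12) is used.

Let $w_0(s)$ be the distance from $s\in\mathbb R$ to the next point of $S$ on its right. This sawtooth has mean $\sum_jg_j^2/(2P)>1$. For a small $\kappa>0$, replace $w_0$ by $(w_0-\kappa)_+$, and set the result to zero on $[k,k+\kappa]$ for each $k\in S$. The new function has slope at least $-1$, jumps only upward, and vanishes within distance $\kappa$ of $S$.

Convolve it with a smooth probability density supported in $(-\kappa,\kappa)$. We obtain a smooth periodic function $w$ that vanishes on $S$ and satisfies $w'\ge-1$. Its mean $\bar w$ exceeds $1$ if $\kappa$ is small. Taking $\psi'=w/\bar w-1$ and $\varsigma=1/\bar w$ proves the claim.

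**The function.** Fix a smooth cutoff $\eta:(0,\infty)\to[0,1]$ that equals $1$ near $1$ and has compact support in $\{r:r^2>(1+\varsigma)/2\}$. Define

$$\Phi(re^{\mathrm i\vartheta})=\tfrac12r^2+t^2\eta(r)\,\psi(\vartheta/t).$$

This is well defined and smooth, because $2\pi/t$ is a multiple of $P$ and the second term vanishes near the origin. In the orthonormal polar frame, the Hessian has diagonal entries $\Phi_{rr}$ and $\Phi_r/r+\Phi_{\vartheta\vartheta}/r^2$, and off-diagonal entry $(\Phi_\vartheta/r)_r$. Hence

$$\nabla^2\Phi=\operatorname{diag}\!\Big(1,\ 1+\frac{\eta(r)\psi''(\vartheta/t)}{r^2}\Big)+O(t).$$

The second diagonal entry is $O(1)$, and is at least $(1-\varsigma)/(1+\varsigma)>0$.

For $k\in S$, we have $\nabla\Phi(z^k)=(1+\mathrm it\psi'(k))z^k=(1-\mathrm it)z^k$. By (17) and $\bar y_k=z^k+O(t^2)$, the discrepancies

$$e_k=\gamma_k/a-\nabla\Phi(\bar y_k),\qquad k\in S,$$

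are of size $O(\tau t)$.

The points $\bar y_0,\dots,\bar y_{NP-1}$ are at mutual distance at least $t/2$, so we can correct each discrepancy locally. Fix a smooth function $\Omega_2$ that is supported in the open unit disk and equals $1$ near $0$. Put

$$\tilde\Phi(y)=\Phi(y)+\sum_{k\in S,\ 0\le k<NP}\langle e_k,\,y-\bar y_k\rangle\ \Omega_2\!\left(\frac{4(y-\bar y_k)}t\right).$$

The added terms have disjoint supports that avoid the origin, and their Hessians have size $O(|e_k|/t)=O(\tau)$. For small $\tau$, the eigenvalues of $\nabla^2\tilde\Phi$ therefore lie between two positive constants that depend only on $S$. Moreover, $\nabla\tilde\Phi(0)=0$ and $\nabla\tilde\Phi(\bar y_k)=\gamma_k/a$ for all $k\in S$.

Finally, let

$$F=\frac\mu2|\cdot|^2+\frac a\alpha\tilde\Phi.$$

Since $0<a/\alpha\le\tau^2L/\nu$ and $\mu\le\tau^3L$, the Hessian eigenvalues of $F$ lie in a compact subinterval of $(\mu,L)$ when $\tau$ is small. For $k\in S$,

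$$\bar y_k-\alpha\nabla F(\bar y_k)=(1-\alpha\mu)\bar y_k-\gamma_k=\bar x_k.$$

Thus $(\bar x_k)$ is the required periodic solution. ∎
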